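# STEALTH IS FREE: BURIED TAILS AND EXACT MINIMAX REGRET IN MANY-ARMED BANDITS WITH COLLUDING RATERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A many-armed bandit learner can shorten its search by reading the ratings that arms give each other. A ring of colluding arms can falsify its share of those ratings, and defenses look for the traces it leaves. We ask how much damage a ring gives up by leaving no trace. For Bernoulli arms with a uniform prior, $d$ ratings per rater and any colluding fraction $\varepsilon\in(0,1)$, we show that the minimax regret is asymptotic to
$$\Big(6\ln\tfrac1{1-\varepsilon}\cdot T^2/d\Big)^{1/3}$$
when $d$ grows as a power of $T$ between $\sqrt T$ and $T^2$. This value is forced by a ring whose ledger is statistically indistinguishable from that of an all-honest market. Stealth therefore costs the ring nothing, even in the leading constant. For smaller powers, such a ring forces regret $\Theta(\sqrt T)$, as if there were no ratings. The answer changes if the learner is judged on its first pull alone: stealth is then free if and only if $\varepsilon\le 3/4$.

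## 1 INTRODUCTION

With many Bernoulli arms drawn from a uniform prior, a learner working alone fails about $\sqrt{2T}$ times in $T$ rounds (Berry et al., 1997; Bonald & Proutière, 2013). Public ratings can cut this sharply, because they show which arms almost never fail.

Anonymous (2027) studies what happens when the raters are the arms themselves and some of them collude. That paper argues that coordination has a price. A ring forms heavy pairs, dense blocks or unusual out-degrees, or else it restrains itself and gains little. Its endorsement experiments test particular defenses against particular attacks, and they find bad-mouthing to be contained when the ledger is public.

We ask what the price is when both sides play optimally. How much weaker is the best undetectable ring than the best ring? Two bounds settle this.

**An invisible ring can bury the tail (Section 3).** The ring disguises the few best arms as slightly worse ones. Moving the top $\tau$ fraction of arms to apparent failure rate $Y$ takes about $d\tau Y$ false complaints per rater, and a ledger can absorb $\ln\frac1{1-\varepsilon}$ of these and still look honest. Finding a top arm then takes about $Y/\tau\asymp 1/(d\tau^2)$ tries. Balancing this against $\tau T$ gives regret of order $(T^2/d)^{1/3}$.

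**A visible ring cannot bury it deeper (Section 4).** To hide the best arms, a ring must make many disjoint sets of arms look like candidates. Each candidate needs a $1-\varepsilon$ fraction of raters who never complained about it. A second-moment inequality shows that so many large sets of raters can coexist only up to the same depth $\ln\frac1{1-\varepsilon}$. No honest majority is needed.

**Contributions.**

1. An undetectable attack, with a regret lower bound against every learner (Theorem 1).
2. A learner that matches it, constant included, against every ring (Theorem 2).
3. The exact minimax probability that the first pull finds a top arm, with a threshold at $\varepsilon=3/4$ (Theorem 3).
4. A proof that, against an invisible ring, near-optimal regret forces broad exploration and hence fraud (Proposition 1).

## 2 SETUP

**Arms and rings.** There are $n$ arms with failure probabilities $x_i$ drawn i.i.d. from $U[0,1]$. Every arm is also a rater, and it belongs to the ring independently with probability $\varepsilon$. We write
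$$\gamma=1-\varepsilon,\qquad \Lambda=\ln(1/\gamma).$$

**The ledger.** A rater's *row* lists its positive and negative ratings of each arm. For $z\in[0,1]^n$, let $H_z$ be the row law with independent Poisson counts: mean $dz_i/n$ for negatives on arm $i$, and $d(1-z_i)/n$ for positives. Honest raters draw independent rows from $H_x$. The ring sees $x$, all labels and all honest rows, and then writes its own rows with no limit on volume.

**Learners.** The learner knows $n,d,T,\varepsilon$. It reads the whole ledger, including who wrote each row, and plays $T$ rounds. Its *regret* is its expected number of failures. This exceeds regret against the best arm by $T/(n+1)$, which is negligible in Theorems 1 and 2. Until Section 5.2, ring members lie as raters but do not defect as arms.

**Invisibility.** A ring is *invisible* if the law of the ledger is within $o(1)$ in total variation of a mixture of all-honest laws $H_y^{\otimes n}$. Any detector with false-alarm probability at most $\alpha$ on every all-honest market flags such a ring with probability at most $\alpha+o(1)$.

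**Assumption A1 (polynomial scaling).** The fraction $\varepsilon\in(0,1)$ is fixed and $T\to\infty$, with $d=T^{a+o(1)}$ and $n=T^{b+o(1)}$. Here $0<a<2$, $a\ne\frac12$ and $b>\max\{\frac12,\frac{1+a}3\}$.

All results assume A1. The ledger is *long* if $a>\frac12$ and *short* if $a<\frac12$. We put
$$R_T=\min\{\sqrt T,\ (T^2/d)^{1/3}\}.$$
"With high probability" (whp) means with probability $1-o(1/T)$.

## 3 WHAT AN INVISIBLE RING CAN HIDE

**Theorem 1** (The tail can be buried)**.** *There is an invisible ring against which every learner has regret at least $(1-o(1))(6\Lambda T^2/d)^{1/3}$ if the ledger is long, and $\Omega(\sqrt T)$ if it is short.*

*Proof sketch.* Give each arm with $x_i\le\tau$ the apparent failure rate $y_i\approx Y(1-x_i/\tau)^2$, so the best arms go deepest. Leave the other arms alone. If $d\tau Y/3<\Lambda$, then $\gamma H_x\le H_y$ outside a negligible set of rows. The ring draws its rows from the remainder $H_y-\gamma H_x$, and the ledger looks like $H_y^{\otimes n}$. The quadratic profile makes the expected gain $(\tau-x_i)^+$ at most $\tau^2/(2Y)$ at every apparent rate. Testing an arm costs about one failure, so no learner beats $\tau T$ when $T\tau^2/(2Y)<1$. The two constraints meet at $\tau^3=6\Lambda/(dT)$. Appendix A has the full argument. □

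This ring never reads the honest ratings and never promotes its own members. The bound holds even for a learner that knows the attack.

## 4 OPTIMAL USE OF A CORRUPTED LEDGER

### 4.1 Competing explanations

When $\varepsilon$ is large, the ring can imitate several entire markets, and the ledger cannot show which is real. The next lemma says that these markets share one budget for burying arms.

**Lemma 1** (Shared budget)**.** *Let the ledger be long, $\tau\asymp(dT)^{-1/3}$ and $\zeta>0$. From the ledger alone one can define score vectors $z^1,\dots,z^k\in[0,1]^n$ and budgets $\Lambda_1,\dots,\Lambda_k\ge0$ with*
$$\gamma\sum_{j=1}^k e^{\Lambda_j}\le1+\zeta \tag{1}$$
*for large $T$. Whp, uniformly over rings, some index $j$ has both of the following properties.*

*(a) $\frac dn\sum_{i:\,x_i\le\tau}z^j_i\le\Lambda_j$.*

*(b) Let $w:[0,\infty)\to[0,1]$ be a fixed continuous nonincreasing function that vanishes on $[1,\infty)$. Uniformly for $Y$ between fixed positive multiples of $1/(d\tau)$,*
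$$\#\{i:z_i^j<Y\}\le2nY,\qquad \sum_i\big(w(z_i^j/Y)-w(x_i/Y)\big)^+=o(nY).$$

*If the ring is invisible, then $k=1$ with probability $1-o(1)$.*

We call this index *correct*. Part (a) says its scores do not bury the top arms too deeply. Part (b) says they promote few bad arms.

### 4.2 Audit and sample

The learner has three steps.

1. It spends $O(\ln^4T)$ failures checking property (b) for each score vector, and discards those that fail.
2. It gives arm $i$ a weight of roughly $(1-\sqrt{z_i/Y})^+$, where $z_i$ is the arm's lowest surviving score.
3. It draws arms in proportion to these weights and tests them until it commits to one.

**Theorem 2** (No ring does better)**.** *Some learner has, against every ring, regret at most $(1+o(1))(6\Lambda T^2/d)^{1/3}$ if the ledger is long, and $O(\sqrt T)$ if it is short.*

Appendix B proves the lemma and the theorem. With Theorem 1 they give the main conclusion.

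**Corollary 1** (Stealth is free)**.** *For a long ledger and every $\varepsilon\in(0,1)$, the minimax regret against all rings and the minimax regret against invisible rings are both asymptotic to $(6\Lambda T^2/d)^{1/3}$.*

## 5 WHERE THE PRICE APPEARS

### 5.1 The first pull

The audit is what makes imitation markets useless. A learner that must name an arm before pulling anything cannot audit. Define
$$\kappa=\max_{k\in\{1,2,\dots\}}k\ln\frac1{k\gamma}.$$

**Theorem 3** (Dichotomy at three quarters)**.** *Let the ledger be long and $\tau=(dT)^{-1/3}$. The best guaranteed probability that the first pull has $x_i\le\tau$ is asymptotic to $d\tau^2/(2\kappa)$ against all rings, and to $d\tau^2/(2\Lambda)$ against invisible rings. These agree if and only if $\varepsilon\le3/4$.*

Above the threshold, the ring does best by openly running $k-1$ fake markets beside the real one. Table 1 evaluates the constants.

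Table 1: Constants in Corollary 1 and Theorem 3.

| $\varepsilon$ | 0.3 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| regret constant $(6\Lambda)^{1/3}$ | 1.29 | 1.61 | 2.03 | 2.40 | 3.02 |
| first-pull price of stealth $\kappa/\Lambda$ | 1 | 1 | 1 | 1.59 | 7.99 |

### 5.2 Defection, breadth and fraud

Now let ring members behave arbitrarily when pulled. In addition, after the ledger closes, let each arm independently become a *solo defector* with fixed probability $\varepsilon_0\in[0,1)$. A solo defector turns each pull into a failure with fixed probability $\rho>0$. *Fraud* counts failed pulls of defecting arms, and $D$ counts the distinct arms pulled.

**Proposition 1** (Low regret forces breadth)**.**

*(a) Some learner has regret $O(R_T)$ against every ring.*

*(b) With no ring, some learner has regret, and hence fraud, $O(1+\sqrt{T/d}+T\ln^2T/n)=o(R_T)$.*

*(c) For every $C$ there is an invisible ring against which every learner with regret at most $CR_T$ has $\mathbb E[D]=\Omega(R_T)$. If $\varepsilon_0>0$, its expected fraud is also $\Omega(R_T)$.*

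Part (c) supplies, in this model, the step from low regret to large breadth that Anonymous (2027) leaves unproved.

That paper's market produces a constant number of ratings per round, so $nd\asymp T$. For $\frac12<b<1$ this makes the ledger short. Honest ratings then give regret $o(\sqrt T)$, while an invisible ring of any fixed proportion restores $\Theta(\sqrt T)$, even if the learner receives the whole ledger in advance. Appendix C proves both results of this section.

## 6 RELATED WORK

**Many-armed bandits.** Berry et al. (1997), Bonald & Proutière (2013) and Chan & Hu (2018) determine optimal regret without side information, and Bayati et al. (2020) study the regime $n\ge\sqrt T$. Our final testing step adapts the two-target rule of Bonald and Proutière. The threshold $\tau$ is a reservation value in the sense of Weitzman (1979).

**Untrusted batches.** Qiao & Valiant (2018) is the closest work technically. They find the optimal order of $\ell_1$ error when a small fraction of data batches is corrupt, and Jain & Orlitsky (2020) give an efficient estimator. We borrow two ideas from Qiao and Valiant: completing an honest law to a target mixture, and testing count distributions on every subset. Their rate corresponds here to $\ell_1$ error of order $n/\sqrt d$. Our attack moves the quality vector by only $O(n/d)$, far below that resolution.

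**Adversarial crowdsourcing.** Steinhardt et al. (2016) recover the top $\beta$ fraction of items to accuracy $\delta$ from $O(1/(\beta\gamma^3\delta^4))$ ratings per rater, in a more general rating model. Listing candidate explanations and checking them against a little trusted data comes from that work and from Charikar et al. (2017). Comparing explanations through their overlap follows Steinhardt et al. (2018), and our second-moment step is a weighted Johnson-type bound. The exact budget (1), the regret law and the threshold $3/4$ are, to our knowledge, new.

**Manipulated feedback.** Awerbuch et al. (2005) study search using a public billboard with dishonest players, and Mitra et al. (2022) study collaborative linear bandits with adversarial agents. Wang et al. (2024) consider stealthy reward attacks, Zeng et al. (2026) attack warm-start bandit algorithms, and Butt (2026) bounds per-node fraud detection in rating networks. We instead compare undetectable and unrestricted coalitions by their minimax value.

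## 7 DISCUSSION AND LIMITATIONS

**What is exact.** The regret constant is exact when ring members do not defect during the run. With defection we determine only the order, because a defector also exposes itself as a rater. All results are asymptotic, and we do not treat the boundary $a=\frac12$. The learner is defined by exhaustive search, and we make no claim of computational efficiency.

**What invisibility means.** A learner that knows the prior can notice that the top of the market looks empty. Theorem 1 shows that this knowledge does not help it find the missing arms.

**Scope.** We use a uniform prior, a ledger fixed before play and a ring that knows the qualities. The experiments of Anonymous (2027) use a different prior and continuing ratings, and we do not dispute them. Our results show that their conclusion about bad-mouthing cannot become a general worst-case guarantee.

## A PROOF: THEOREM 1

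**Conventions for all appendices.** Let $M=\lceil\ln^2T\rceil$. If $\tau\asymp R_T/T$, then A1 makes $n\tau$, $\tau T$ and $1/\tau$ at least a positive power of $T$. For a long ledger the same holds for $d\tau$ and $1/(d\tau^2)$. Chernoff bounds on a geometric grid give, whp,
$$\#\{i:x_i\le t\}=nt+o\big(n(t+\tau)\big)\quad\text{uniformly in }t\in[0,1].\tag{2}$$
We prove each bound with a fixed slack $\zeta>0$. Letting $\zeta\to0$ slowly gives the stated forms.

**Lemma 2** (Completion)**.** *Let $k\ge1$, $\Gamma=\ln\frac1{k\gamma}$, $0<v<\Gamma$ and $0<\delta\le\frac12$. Suppose that $y\ge x$ coordinatewise, that $y_i\le\delta$ whenever $y_i\ne x_i$, and that $\frac dn\sum_i(y_i-x_i)\le(1-\delta)v$. For any row law $Q\ge H_y/k$, the ring can bring the law of the ledger, given $x$, within*
$$n\exp\Big(-\frac{\Gamma\ln(\Gamma/v)-\Gamma+v}{2\delta}\Big)$$
*of $Q^{\otimes n}$ in total variation.*

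*Proof.* Let $P_i$ and $N_i$ be a row's positive and negative counts on arm $i$. The laws $H_x$ and $H_y$ have equal total intensity, so
$$\frac{dH_x}{dH_y}=\prod_{i:\,y_i\ne x_i}\Big(\frac{x_i}{y_i}\Big)^{N_i}\Big(\frac{1-x_i}{1-y_i}\Big)^{P_i}\le e^V,\qquad V=\sum_ic_iP_i,$$
where $c_i=\ln\frac{1-x_i}{1-y_i}\le\frac{y_i-x_i}{1-\delta}\le2\delta$. Under $H_x$ we have $\mathbb EV\le v$. Convexity then gives $\ln\mathbb Ee^{sV}\le v(e^{2\delta s}-1)/(2\delta)$ for $s\ge0$. Taking $e^{2\delta s}=\Gamma/v$ bounds $p=H_x(V>\Gamma)$ by the exponential in the statement.

Let $\nu$ be $\gamma H_x$ restricted to $\{V\le\Gamma\}$. Then $\nu\le H_y/k\le Q$. Ring members draw independent rows from the normalization $J$ of $Q-\nu$, a measure of mass at least $\varepsilon$. Averaging over labels, all rows are i.i.d. from $\gamma H_x+\varepsilon J$. Both this law and $Q$ dominate $\nu+\varepsilon J$, which has mass $1-\gamma p$. Each row is therefore within $p$ of $Q$. □

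**The attack.** Take $\tau\asymp R_T/T$ and $y_0=M\tau$. Set $y_i=\varphi(x_i)$, where
$$\varphi(t)=y_0+Y(1-t/\tau)^2\ \text{ for }t\le\tau,\qquad\varphi(t)=t\ \text{ for }t>\tau.$$
Apply Lemma 2 with $k=1$, $Q=H_y$ and $\delta=y_0+Y$.

- *Long ledger.* Take $Y=3(1-\zeta)\Lambda/(d\tau)$, so that $y_0=o(Y)$. By (2), $\frac dn\sum_i(y_i-x_i)=(1-\zeta+o(1))\Lambda$. We may take $v=(1-\zeta/2)\Lambda$. Since $\delta$ is polynomially small, the error is $o(1/T)$.
- *Short ledger.* Take $Y$ to be a small constant and $v=2d\tau=T^{a-1/2+o(1)}$. The error is $nT^{-\Lambda(1/2-a)/(2Y)+o(1)}$. This is $o(1/T)$ once $Y$ is small enough in terms of $a,b,\varepsilon$.

The ring is thus invisible. At a cost of $o(1)$ in regret and in $\mathbb E[D]$, we may assume that the ledger given $x$ has law exactly $H_y^{\otimes n}$.

**One arm at a time.** Draw every arm's outcome sequence in advance, and let $T_i$ be the number of pulls of arm $i$. Let $m_i$ be the number of pulls it would receive if all its outcomes were replaced by successes. Put $q_i=\min\{1,2\tau m_i\}$. The real and modified runs agree until arm $i$ first fails. This has two consequences.

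- If $x_i\le\tau$, then $T_i=m_i$ unless one of the first $m_i$ outcomes is a failure. Hence $\mathbb E[T_i\mid x_i,m_i]\le\min\{T,\ m_i+\tau m_iT\}\le Tq_i$.
- If $x_i\ge y_0$, the learner suffers a failure on arm $i$ with conditional probability at least $1-e^{-y_0m_i}\ge(1-e^{-M/2})q_i$. Also $x_i-\tau\ge(1-1/M)x_i$.

Given $x_i$, the expected number of failures on arm $i$ is $x_i\,\mathbb E[T_i\mid x_i]$. Put $A=\sum_i\mathbb E[q_i\mathbf 1\{x_i\ge y_0\}]$. Then
$$\mathrm{Regret}-\tau T=\sum_i\mathbb E[(x_i-\tau)T_i]\ge(1-o(1))A-T\sum_i\mathbb E[(\tau-x_i)^+q_i].$$

The variable $q_i$ is a function of the ledger, the other arms' outcomes and the learner's coins. Their joint law depends on $x_i$ only through $y_i$. So $\mathbb E[q_i\mid x_i]=\psi_i(\varphi(x_i))$ for some $\psi_i\ge0$. On $[0,\tau]$ we have $|\varphi'(t)|=2Y(\tau-t)/\tau^2$, so a change of variables gives
$$\mathbb E[(\tau-x_i)^+q_i]=\frac{\tau^2}{2Y}\int_{y_0}^{y_0+Y}\psi_i(y)\,dy\le\frac{\tau^2}{2Y}\,\mathbb E[q_i\mathbf 1\{x_i\ge y_0\}].$$
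Since $q_i>0$ only if arm $i$ is pulled, we conclude that
$$\mathrm{Regret}-\tau T\ge\Big(1-o(1)-\frac{T\tau^2}{2Y}\Big)A,\qquad0\le A\le\mathbb E[D].\tag{3}$$

For a long ledger choose $\tau^3=6(1-\zeta)^2\Lambda/(dT)$, so that $T\tau^2/(2Y)=1-\zeta$. For a short ledger choose $\tau=\sqrt{Y/T}$. In both cases (3) gives $\mathrm{Regret}\ge\tau T$. □

## B PROOFS: LEMMA 1 AND THEOREM 2

### B.1 Lemma 1

Fix $\eta>0$, small in terms of $\gamma$ and $\zeta$. For a set $S$ of arms, let $N_u(S)$ count rater $u$'s negatives on $S$, and let $\lambda_z(S)=\frac dn\sum_{i\in S}z_i$. Call $S$ *small* if $|S|\le n/\ln T$.

**Explanations.** An *explanation* is a pair $(W,z)$, with $W$ a set of at least $(\gamma-\eta)n$ raters and $z\in[0,1]^n$, such that for every small $S$ and every real $r$,
$$\Big|\#\{u\in W:N_u(S)\le r\}-|W|\Pr\big(\mathrm{Poi}(\lambda_z(S))\le r\big)\Big|\le\eta n.\tag{4}$$
Take $W$ to be the honest raters and $z=x$. By the Dvoretzky–Kiefer–Wolfowitz inequality, (4) fails for a given $S$ with probability at most $2e^{-2\eta^2n}$. There are $e^{o(n)}$ small sets. So whp this pair is an explanation whatever the ring writes, and we call it the *true* one. If no explanation exists, output $k=1$, $z^1=0$ and $\Lambda_1=0$.

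**Components.** Link two explanations $(W,z)$ and $(W',z')$ if $|W\cap W'|>4\eta n$. We claim that linked explanations satisfy $|\sqrt{\lambda_z(S)}-\sqrt{\lambda_{z'}(S)}|\le\eta^{-1/2}$ for every small $S$.

Suppose instead that the two rates $\lambda>\lambda'$ violate this, and put $r=\sqrt{\lambda\lambda'}$. Chebyshev's inequality bounds both $\Pr(\mathrm{Poi}(\lambda)\le r)$ and $\Pr(\mathrm{Poi}(\lambda')>r)$ by $\eta$. By (4), at most $2\eta n$ raters in $W$ have $N_u(S)\le r$, and at most $2\eta n$ in $W'$ have $N_u(S)>r$. This contradicts the link.

Let $K=\lceil2/\gamma\rceil$. No $K$ explanations are pairwise unlinked, since their union would have at least $(K(\gamma-\eta)-2\eta K^2)n>n$ raters. So the link graph has $k<K$ components, each of diameter less than $2K$. Within a component, for every small $S$,
$$\big|\sqrt{\lambda_z(S)}-\sqrt{\lambda_{z'}(S)}\big|\le B:=2K/\sqrt\eta.\tag{5}$$
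If the ring is invisible, then with probability $1-o(1)$ some explanation has $W=[n]$. It is linked to all the others, so $k=1$.

**Budgets.** Choose one explanation in each component $j$ and call its vector $\bar z^j$. A *candidate* in component $j$ is an explanation $(W,z)$ in it, together with a set $S$ such that $|S|\le2\tau n$ and $z_i\le\tau$ on $S$. Its *depth* is $\lambda_{\bar z^j}(S)$.

Let $L=\lceil4B^2(\Lambda+1)/\eta^3\rceil$. A level $t\ge0$ is *attainable* in component $j$ if it has $L$ candidates, with pairwise disjoint sets, all of depth at least $t$. Repetitions and empty sets are allowed, so $0$ is attainable. Let $\Lambda_j$ be the supremum of the attainable levels.

**Proof of (1).** Choose an attainable level $t_j\le\Lambda+1$ in each component. Fix $j$, and let $(W_l,z_{(l)},S_l)$, $l\le L$, be candidates witnessing $t_j$.

Since $\lambda_{z_{(l')}}(S_{l'})\le2d\tau^2=o(1)$, (4) shows that all but $2\eta n$ raters in $W_{l'}$ have no negative on $S_{l'}$. Applying (4) to $W_l$ with $r=0$ then gives
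$$|W_l\cap W_{l'}|\le|W_l|\exp\big(-\lambda_{z_{(l)}}(S_{l'})\big)+3\eta n.\tag{6}$$

Fix $l$, and suppose that $m\geq1$ indices $l'$ have $\lambda_{z_{(l)}}(S_{l'})<t_j-\eta$. The disjoint union of their sets is small. Applying (5) to it gives $\sqrt m\,(\sqrt{t_j}-\sqrt{t_j-\eta})\le B$. Hence $m\le4B^2t_j/\eta^2\le\eta L$.

Let $f_j=\frac1L\sum_l\mathbf 1_{W_l}$, and take means and inner products under the uniform law on raters. The mean $\mu_j$ of $f_j$ is at least $\gamma-\eta$. Averaging (6), and using that different components are unlinked, we get
$$\langle f_j,f_j\rangle\le\mu_je^{\eta-t_j}+4\eta,\qquad\langle f_j,f_{j'}\rangle\le4\eta\quad(j\ne j').$$
Now let $f=\sum_je^{t_j}f_j$, which has mean $Z=\sum_j\mu_je^{t_j}$. By Cauchy–Schwarz,
$$Z^2\le\langle f,f\rangle\le e^\eta Z+4\eta\Big(\sum_je^{t_j}\Big)^2\le e^\eta Z+\frac{4\eta}{(\gamma-\eta)^2}Z^2.$$
So $Z\le1+O(\eta)$ and $\gamma\sum_je^{t_j}\le1+O(\eta)$, with constants depending only on $\gamma$.

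Since $\gamma e^{\Lambda+1}=e$, the level $\Lambda+1$ is not attainable for small $\eta$. Attainability is downward closed, so $\Lambda_j\le\Lambda+1$. Letting $t_j\uparrow\Lambda_j$ proves (1).

**Scores and property (a).** In component $j$, take a maximal family of candidates with disjoint sets and depths strictly above $\Lambda_j$. It has fewer than $L$ members, by the definition of $\Lambda_j$. Let $X_j$ be the union of its sets. Define $z^j$ to be $0$ on $X_j$ and $\bar z^j$ elsewhere.

Let $j$ be the component of the true explanation. By (2), the true explanation together with $\{i:x_i\le\tau\}\setminus X_j$ is a candidate. By maximality its depth is at most $\Lambda_j$. This is (a).

**Property (b).** Fix $\xi>0$. Suppose that a set $S$ of $\lceil\xi nY\rceil$ arms has $\bar z^j_i<Y$ and $x_i>\bar z^j_i+\xi Y$ throughout. This set is small, and $t=d|S|Y/n\ge\xi dY^2\to\infty$. We have $\lambda_{\bar z^j}(S)\le t$ and $\lambda_x(S)\ge\lambda_{\bar z^j}(S)+\xi t$. The square roots of these rates differ by at least $(\sqrt{1+\xi}-1)\sqrt t$, contradicting (5).

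Also $|X_j|\le2L\tau n=o(nY)$. So, with at most $(\xi+o(1))nY$ exceptions, every arm with $z^j_i<Y$ has $x_i\le z^j_i+\xi Y$. By (2) there are at most $(1+\xi+o(1))nY$ such arms. Each contributes to the sum in (b) at most the modulus of continuity of $w$ at $\xi$. Since $\xi$ is arbitrary, both claims follow. □

### B.2 Theorem 2

**Lemma 3** (Two targets)**.** *Let $\tau\asymp R_T/T$, and fix $x$ satisfying (2). Suppose that a distribution $\pi$ on arms satisfies*
$$\max_i\pi_i=O\Big(\frac1{nT\tau^2}\Big),\qquad\mathbb E_\pi(\tau-x_i)^+\ge\frac{1+c}T$$
*for a fixed $c>0$. Then a learner given $\pi$ has regret at most $\tau T$ for large $T$.*

*Proof.* Let $\ell_1=\lceil1/(M\tau)\rceil$ and $\ell_2=\lceil M^5/\tau\rceil$. Repeat the following trial.

1. Draw an arm from $\pi$ and pull it up to $\ell_1$ times, dropping it at the first failure.
2. If it survives, pull it up to $\ell_2$ more times, dropping it once its failures exceed $\tau\ell_2$.
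3. If it survives again, keep it for good.

By (2), $\pi(x_i\le t)=O((t+\tau)/(T\tau^2))$ for all $t$. Integrating gives $\mathbb E_\pi e^{-\ell_1x_i/2}=O(M/(\tau T))$, which bounds the probability of reaching step 2. A trial therefore has at most $1+O(M^6/(\tau T))=1+o(1)$ expected failures in steps 1 and 2.

Let $\alpha(t)$ be the probability of keeping an arm with failure rate $t$. By Wald's identity,
$$\mathrm{Regret}\le\frac{1+o(1)+T\,\mathbb E_\pi[x_i\alpha(x_i)]}{\mathbb E_\pi\alpha(x_i)}=\tau T+\frac{1+o(1)-T\,\mathbb E_\pi[(\tau-x_i)\alpha(x_i)]}{\mathbb E_\pi\alpha(x_i)}.\tag{7}$$

By Markov's inequality, the mean of $\ell_2$ outcomes falls on the wrong side of $\tau$ with probability at most $\sqrt{t/\ell_2}/|\tau-t|$. Hence
$$(\tau-t)^+-(\tau-t)\alpha(t)\le\tau^2\ell_1\mathbf 1\{t\le\tau\}+e^{-\ell_1t}\sqrt{t/\ell_2}\le\frac{2\tau}M\mathbf 1\{t\le\tau\}+\frac\tau{M^2}e^{-\ell_1t/2}.$$
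The right side has $\pi$-expectation $O(1/(MT))$. So the last numerator in (7) is at most $-c+o(1)<0$. □

For a short ledger, apply Lemma 3 with uniform $\pi$ and $\tau=2/\sqrt T$. For a long ledger, set
$$\Lambda'=\Lambda+\zeta,\qquad\tau^3=\frac{6(1+12\zeta)\Lambda'}{dT},\qquad Y=\frac{3\Lambda'}{d\tau},\qquad w(t)=(1-\sqrt t)^+,$$
and apply Lemma 1. By (1), $k$ is bounded and every $\Lambda_j\le\Lambda'$.

**The audit.** Let $U_j=\{i:z_i^j<Y\}$ and
$$\beta_j=\frac1{nY}\sum_{i\in U_j}\big(w(z^j_i/Y)-w(x_i/Y)\big)^+.$$
Discard $j$ if $U_j$ is empty or $|U_j|>2nY$. By (a), (b) and (2), the correct index is not discarded.

For each remaining $j$, draw $M$ arms independently and uniformly from $U_j$. Pull each one $\ell_0=\lceil M/Y\rceil$ times, stopping early if its failures reach $Y\ell_0$. Let $\hat x$ be its number of failures divided by $\ell_0$. Early stopping does not change $w(\hat x/Y)$, and for the unstopped mean,
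$$\mathbb E\big|w(\hat x/Y)-w(x_i/Y)\big|\le\frac{\mathbb E|\hat x-x_i|}{\sqrt{x_iY}}\le M^{-1/2}.$$
Estimate $\beta_j$ by $|U_j|/(nY)$ times the sample mean of $(w(z^j_i/Y)-w(\hat x/Y))^+$. Keep $j$ if the estimate is at most $\zeta/k$. By Hoeffding's inequality, whp the correct index is kept and every kept index has $\beta_j\le2\zeta/k$. The audit costs $O(M^2)$ failures.

**The sampling distribution.** Let $\pi_i$ be proportional to
$$\omega_i=\zeta Y+\max_{j\text{ kept}}w(z^j_i/Y).$$
By (2), $\sum_iw(x_i/Y)=(\frac13+o(1))nY$. The audit guarantee then gives
$$\zeta nY\le\sum_i\omega_i\le(1+10\zeta)\,nY/3.$$
In particular $\max_i\pi_i=O(d\tau/n)=O(1/(nT\tau^2))$.

Let $j$ be correct, and write $s_i=1-x_i/\tau$. For $s,t\ge0$ we have $s(1-\sqrt t)^+\ge s-s^2/2-t/2$. Together with (2) and (a), this gives
$$\sum_i\omega_i(\tau-x_i)^+\ge\tau\sum_{i:\,x_i\le\tau}\Big(s_i-\frac{s_i^2}2-\frac{z_i^j}{2Y}\Big)\ge\tau\Big((1-o(1))\frac{n\tau}3-\frac{n\Lambda'}{2dY}\Big)=(1-o(1))\frac{n\tau^2}6.$$
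Therefore
$$\mathbb E_\pi(\tau-x_i)^+\ge\frac{(1-o(1))\,\tau^2}{2(1+10\zeta)Y}=\frac{1-o(1)}T\cdot\frac{1+12\zeta}{1+10\zeta}.$$
Lemma 3 applies. The exceptional events have probability $o(1/T)$, so the regret is at most $\tau T+O(M^2)$. □

## C PROOFS: THEOREM 3 AND PROPOSITION 1

**Theorem 3: the learner.** Apply Lemma 1 with $w(t)=(1-t)^+$ and $Y_j=2(\Lambda_j+\zeta)/(d\tau)$. Discard $j$ if $\sum_iw(z_i^j/Y_j)>(1+\zeta)nY_j/2$. By (b) and (2), the correct index survives whp. Pull arm $i$ with probability proportional to the sum of $w(z^j_i/Y_j)$ over surviving $j$.

By (a), the correct index alone gives the arms with $x_i\le\tau$ a weight of at least
$$(1-o(1))n\tau-\frac{n\Lambda_j}{dY_j}\ge\Big(\frac12-o(1)\Big)n\tau.$$
So the pull finds such an arm with probability at least
$$\frac{(1-o(1))\,d\tau^2}{2(1+\zeta)\sum_j(\Lambda_j+\zeta)}.$$
Jensen's inequality and (1) give $\sum_j\Lambda_j\le k\ln\frac{1+\zeta}{k\gamma}\le\kappa+k\zeta$, where $k\le(1+\zeta)/\gamma$. Against an invisible ring, $k=1$ with probability $1-o(1)$, and then $\Lambda_1\le\Lambda+\zeta$.

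**Theorem 3: the ring.** Fix an integer $k\ge1$ with $\Gamma=\ln\frac1{k\gamma}>0$. Let $x^0=x$. For $0<j<k$, the ring draws independent uniforms $U_i^j$ and sets
$$x_i^j=\frac{\big((\lfloor kx_i\rfloor+j)\bmod k\big)+U_i^j}k.$$
The law of $(x^0,\dots,x^{k-1})$ is invariant under cyclic shifts. Each arm has $x_i^j<1/k$ for exactly one $j$.

Let $Y=2(1-\zeta)\Gamma/(d\tau)$. Define $\varphi(t)=\tau+Yt/\tau$ for $t\le\tau$ and $\varphi(t)=t$ otherwise, and put $y^j=\varphi(x^j)$. By (2), $\frac dn\sum_i(y_i^0-x_i)=(1-\zeta+o(1))\Gamma$. Apply Lemma 2 with $\delta=\tau+Y$ and $v=(1-\zeta/2)\Gamma$. Up to error $o(1/T)$, the rows are then i.i.d. from $Q=\frac1k\sum_jH_{y^j}$.

Condition on all the $y^j$. For each arm, only the one index with $y_i^j<1/k$ can have $x_i^j\le\tau$. On $[\tau,\tau+Y]$, moved values have $\tau/Y$ times the density of unmoved values, so this event has conditional probability at most $\tau/Y$. The first pull $I$ therefore satisfies $\sum_j\Pr(x_I^j\le\tau)\le\tau/Y$. The $k$ terms are equal by cyclic symmetry, so
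$$\Pr(x_I\le\tau)\le\frac\tau{kY}=\frac{d\tau^2}{2(1-\zeta)\,k\Gamma}.$$
The best $k$ gives $\kappa$. The choice $k=1$ is invisible and gives $\Lambda$.

Finally, $k\ln\frac1{k\gamma}$ is concave in $k$. So $\kappa=\Lambda$ exactly when $2\ln\frac1{2\gamma}\le\ln\frac1\gamma$, that is, when $\gamma\ge\frac14$. □

**Proposition 1.** Call an arm *good* if it is outside the ring, is not a solo defector and has $x_i\le\tau/2$. Suppose that a fraction $p$ of a shortlist $U$ is good. Draw arms uniformly from $U$, and drop each one as soon as its failures in the current trial exceed $\tau$ times its pulls in that trial.

Sample means form a reverse martingale. By Doob's maximal inequality, a good arm is therefore never dropped with probability at least $\frac12$. Each trial has at most $\tau\cdot(\text{its length})+1$ failures, however the arm behaves. Hence
$$\mathrm{Regret}\le\tau T+2/p.\tag{8}$$

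*(a)* Take $\tau=R_T/T$. Whp there are at least $cn\tau$ good arms, where $c=\gamma(1-\varepsilon_0)/3$. For a short ledger, use $U=[n]$ in (8). For a long ledger, apply Lemma 1 with $\zeta=1$, and set $Y=2(\Lambda+1)/(cd\tau)$. Let $U$ be the union of those sets $\{i:z^j_i<Y\}$ that have size at most $2nY$. By Lemma 1 and Markov's inequality, $U$ contains at least $cn\tau/2$ good arms. So $p=\Omega(d\tau^2)=\Omega(1/R_T)$, and (8) applies.

*(b)* Take $\tau=\max\{(dT)^{-1/2},M/n\}$, and let $U$ be the arms with at most $d\tau$ negatives. A good arm lies in $U$ with probability at least $\frac12$. An arbitrary arm lies in $U$ with probability
$$\int_0^1\Pr\big(\mathrm{Poi}(d\,t)\le d\tau\big)\,\mathrm dt\le\tau+1/d.$$
Arms are independent, so whp $p=\Omega(\tau/(\tau+1/d))$. Now apply (8).

*(c)* Use the ring of Appendix A with $\tau=2CR_T/T$ and $\zeta=\frac12$. A learner facing solo defectors can be simulated in a market without them, by drawing the defectors privately and adding their failures to its feedback. The simulation has the same breadth and no more regret. So (3) gives
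$$\mathbb E[D]\ge\frac{2Y}{T\tau^2}\big(\tau T-CR_T-o(1)\big)-o(1)=\Omega(Y/\tau)=\Omega(R_T).$$
At an arm's first pull, its status as a solo defector is independent of the past. Hence $\mathbb E[\mathrm{Fraud}]\ge\rho\,\varepsilon_0\,\mathbb E[D]$. This last step is the argument of Theorem 1 in Anonymous (2027). □
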